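\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Range}{Range}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Terminal-Cost Criterion for Irregular LQ Control and Its Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A criterion of Zhang and Xu says that a deterministic linear quadratic (LQ) problem is solvable for every initial pair exactly when some change $P_1(T)$ of the terminal weight makes the cost regular and a minimizer of the new cost achieves $P_1(T)x(T)=0$. We give a short, self-contained proof for convex costs with positive semi-definite running weights, a control weight of constant rank, and constant or analytic coefficients. For coefficients that are only continuous, the same proof shows that their condition is equivalent to solvability together with continuity of the optimal cost in the initial time. That continuity cannot be omitted: a scalar example with smooth time-varying weights is solvable although no terminal weight makes it regular.

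The sufficiency argument also proves their stochastic theorem for convex costs, without its regularity and pseudoinverse hypotheses.
\end{abstract}

\section{Introduction}

A linear-quadratic (LQ) problem with a positive definite control weight is solved by one Riccati equation \cite{Kalman}. A singular weight can be handled in the same way, with a pseudoinverse, provided that the Riccati solution satisfies a range condition \cite{AMZ}. Such problems are called regular. The others are called irregular, and they may or may not have an optimal controller.

Irregular problems have been approached through impulsive controls and geometric methods \cite{HS,WKS}, through matrix inequalities \cite{CA}, and through perturbation of the control weight \cite{SLY,WSY}. For time-invariant systems on an infinite horizon, \cite{FN} characterizes impulse-free solvability by a constrained algebraic Riccati equation. On a finite horizon the optimal cost can jump at the terminal time \cite{SLY}. The recent paper \cite{ZYM} describes the optimal cost, attained or not, by a Riccati equation with an additional measure term.

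Zhang and Xu \cite[Theorem 1]{ZX21} gave a finite-horizon criterion: the problem is solvable exactly when a change $P_1(T)$ of the terminal weight makes it regular and a minimizer of the changed cost satisfies $P_1(T)x(T)=0$. Their proof is the only one we know. It uses two coupled Riccati equations and a row reduction of the control space, and it quotes the necessity half from \cite[Theorem 2]{ZX19}. That result is stated for constant coefficients. Its proof passes to a second forward-backward system, treats controllers in linear feedback form, and says that the open-loop case is similar.\footnote{Statement numbers and comments refer to the arXiv versions of \cite{ZX19,ZX21}.}

Here we prove the criterion directly, for arbitrary open-loop controllers. Sufficiency holds because the two costs have the same first variation wherever $P_1(T)x(T)=0$. For necessity, we show that the matrix $\Pi(t)$ of the optimal cost is itself the required regular Riccati solution. The costate equals $\Pi(t)x(t)$ before time $T$ and $Hx(T)$ at time $T$, where $H$ is the terminal weight. Its continuity at $T$ is therefore the terminal constraint, with
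\[
P_1(T)=\Pi(T-)-H .
\]
No auxiliary Riccati equation, row reduction, perturbation or controllability argument is needed.

The scope of the criterion needs care. In \cite{ZX21} the system matrices are called constant, but all coefficients are written as functions of time. Under Assumption \ref{as} below, we prove the criterion for constant coefficients, which is the setting of \cite{ZX19}, and for analytic ones. For arbitrary time-varying weights its necessity half is false (Section \ref{sec:ex}). Theorem \ref{main} identifies exactly what is then missing, namely continuity of the optimal cost in the initial time.

The tools are not new. The quotient formula $YX^{-1}$ for Riccati solutions is classical \cite{Reid}. Forming $X$ and $Y$ from open-loop optimal solutions is done in \cite{SXY} for uniformly convex costs, and a local inversion of the matrix of optimal states appears in \cite{WSY}. Our contribution is the short derivation of the criterion from these tools and the determination of when it holds.

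Section II treats the deterministic problem and Section III the stochastic one. Section IV concludes. The Appendix proves a refinement that the main theorem does not use.

As for notation, $M'$ is the transpose of a matrix $M$ and $M^\dag$ is its Moore--Penrose inverse. We write $M\ge0$ if $M$ is symmetric and positive semi-definite. Time arguments are often suppressed.

\section{The deterministic problem with irregular cost}

For $0\le t_0<T$, consider the system and cost
\begin{align}
\dot x&=A(t)x+B(t)u,\qquad x(t_0)=x_0\in\mathbb R^n,\label{sys}\\
J(t_0,x_0;u)&=\int_{t_0}^T\big[x'Q(t)x+u'R(t)u\big]dt+x'(T)Hx(T),\label{cost}
\end{align}
with controllers $u\in L^2(t_0,T;\mathbb R^m)$. Let $V(t_0,x_0)=\inf_uJ(t_0,x_0;u)$.

\begin{problem}\label{p1}
For every pair $(t_0,x_0)$, find a controller that attains $V(t_0,x_0)$.
\end{problem}

The following is in force throughout this section.

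\begin{assumption}\label{as}
The matrices $A,B,Q,R$ are continuous on $[0,T]$, $Q\ge0$, $R\ge0$, and $R$ has constant rank. The matrix $H$ is symmetric, and the cost is convex: $J(t_0,0;u)\ge0$ for all $t_0$ and $u$.
\end{assumption}

The sign and rank conditions are those of \cite{ZX21}. Convexity is automatic when $H\ge0$, as in \cite{ZX19}. It is also necessary for solvability, since a negative value of $J(t_0,0;u)$ can be scaled to $-\infty$. Because the rank is constant, $R^\dag$ is continuous, and it is analytic where $R$ is.\footnote{Locally in $t$, $R^\dag=\frac1{2\pi i}\oint z^{-1}(zI-R)^{-1}dz$ along a fixed contour that encloses the nonzero eigenvalues of $R$ but not $0$.} The same holds for $N=I-R^\dag R$, the orthogonal projector onto $\ker R$.

\subsection{What does the criterion say?}

A symmetric solution $K$ of the Riccati equation
\begin{equation}
0=\dot K+A'K+KA+Q-KBR^\dag B'K\label{ric}
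\end{equation}
is \emph{regular} on an interval if $\Range(B'K)\subseteq\Range R$ there, that is, if $NB'K=0$. A cost is \emph{regular} if \eqref{ric} has a regular solution on $[0,T]$ whose value at $T$ is the terminal weight of that cost.

If $K$ is a regular solution on $[a,b]$, differentiating $x'Kx$ and using $B'K=RR^\dag B'K$ gives the usual completion of squares:
\begin{multline}
\int_a^b(x'Qx+u'Ru)\,dt+x'(b)K(b)x(b)\\
=x'(a)K(a)x(a)+\int_a^b(u+R^\dag B'Kx)'R\,(u+R^\dag B'Kx)\,dt.\label{sq}
\end{multline}
For given $x(a)$, the left side therefore has minimum $x'(a)K(a)x(a)$, attained by $u=-R^\dag B'Kx$.

Let $B_0(t)$ be a matrix whose columns span $\Range[B(t)N(t)]$; the matrix of that name in \cite{ZX21} is one. The condition of Zhang and Xu is the following.

\medskip
\noindent\textbf{Condition (C).} There is a symmetric matrix $P_1(T)$ with $B_0'(T)[H+P_1(T)]=0$ such that the cost
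\begin{equation}
\bar J(t_0,x_0;u)=J(t_0,x_0;u)+x'(T)P_1(T)x(T)\label{bar}
\end{equation}
is regular and, for every $(t_0,x_0)$, some minimizer of $\bar J$ achieves $P_1(T)x(T)=0$.

\subsection{Where is the difficulty?}

Take $\dot x=u$ and $J=x(T)^2$. Every initial state can be steered to zero at no cost, so Problem \ref{p1} is solvable. All optimal trajectories end at the same point, so they cannot come from a bounded linear feedback, whose flow would be invertible. A proof of necessity therefore cannot start from such a feedback.

However, optimal trajectories started from a basis remain linearly independent for a short time. Lemma \ref{loc} needs no more than this.

\subsection{Proof of the criterion}

The first lemma gives sufficiency.

\begin{lemma}\label{suf}
Fix $(t_0,x_0)$ and a symmetric matrix $P_1(T)$. If $u$ minimizes $\bar J$ and achieves $P_1(T)x(T)=0$, then $u$ minimizes $J$.
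\end{lemma}

\emph{Proof.} Let $v$ be any controller and $y$ its state with $y(t_0)=0$. The state of $u+\lambda v$ is $x+\lambda y$, so
\[
\bar J(t_0,x_0;u+\lambda v)=J(t_0,x_0;u+\lambda v)+\lambda^2y'(T)P_1(T)y(T).
\]
The two costs are thus quadratic polynomials in $\lambda$ with the same linear term. This term vanishes because $u$ minimizes $\bar J$. Hence
\[
J(t_0,x_0;u+v)=J(t_0,x_0;u)+J(t_0,0;v)\ge J(t_0,x_0;u).\tag*{$\blacksquare$}
\]

For necessity, define the costate $p$ of a state-control pair $(x,u)$ on $[s,T]$ by
\begin{equation}
\dot p=-A'p-Qx,\qquad p(T)=Hx(T).\label{adj}
\end{equation}
Any pair $(y,v)$ on $[s,T]$ satisfies $\frac d{dt}(y'p)=v'B'p-y'Qx$, and therefore
\begin{equation}
\int_s^T(y'Qx+v'Ru)\,dt+y'(T)Hx(T)=y'(s)p(s)+\int_s^Tv'(Ru+B'p)\,dt.\label{id}
\end{equation}
The left side is the symmetric bilinear form of the cost. When $y(s)=0$, it is half the first variation of $J$ at $u$ in the direction $v$. By convexity, $u$ is optimal if and only if
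\begin{equation}
Ru+B'p=0\quad\text{a.e.}\label{stat}
\end{equation}
In particular, the restriction of an optimal pair to $[t,T]$ is optimal and has the same costate.

\begin{lemma}\label{loc}
If Problem \ref{p1} is solvable, there are symmetric matrices $\Pi(s)$, $0\le s<T$, with the following properties.
\begin{enumerate}
\item $V(s,\xi)=\xi'\Pi(s)\xi$, and $p(t)=\Pi(t)x(t)$ for $t<T$ along every optimal pair.
\item For each $s<T$, $\Pi$ is a regular solution of \eqref{ric} on some interval $[s,s+\varepsilon]$ with $\varepsilon>0$.
\end{enumerate}
\end{lemma}

\emph{Proof.} Fix $s$. Choose optimal pairs starting at time $s$ from the $n$ unit vectors. Arrange their states, controllers and costates as the columns of matrices $X$, $U$ and $Y$. Then $X(s)=I$ and
\begin{equation}
\dot X=AX+BU,\qquad \dot Y=-A'Y-QX,\qquad RU+B'Y=0.\label{XY}
\end{equation}

1) Let $(x,u)$ be any optimal pair on $[s,T]$. Apply \eqref{id} to it and to each column of $(X,U)$, in both orders. The last integral vanishes by \eqref{stat}, so $p(s)=Y'(s)x(s)$. Taking $(x,u)$ to be the columns themselves shows that $\Pi(s):=Y(s)$ is symmetric. Taking $(y,v)=(x,u)$ in \eqref{id} shows that the optimal cost is $x'(s)p(s)=x'(s)\Pi(s)x(s)$. Since $s$ is arbitrary and restrictions of optimal pairs are optimal, 1) follows.

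2) By 1), $Y=\Pi X$ on $[s,T)$. By continuity, $X$ is invertible on some $[s,s+\varepsilon]\subset[s,T)$. There $\Pi=YX^{-1}$ is absolutely continuous. With $F=UX^{-1}$, \eqref{XY} gives
\[
B'\Pi=-RF,\qquad \dot\Pi+A'\Pi+\Pi A+Q=-\Pi BF\qquad\text{a.e.}
\]
The first equation gives $NB'\Pi=0$. It also gives $-\Pi BF=F'RF=\Pi BR^\dag B'\Pi$, so the second equation is \eqref{ric}. Both conclusions hold at every point of the interval, because $\Pi$ and the coefficients are continuous there. \hfill$\blacksquare$

\medskip
The main result now follows by letting $t$ tend to $T$.

\begin{theorem}\label{main}
Let Assumption \ref{as} hold.
\begin{enumerate}
\item[(a)] If $A,B,Q,R$ are constant, or more generally real analytic on $(0,T)$, then Problem \ref{p1} is solvable if and only if (C) holds.
\item[(b)] In general, (C) holds if and only if Problem \ref{p1} is solvable and $V(\cdot,x_0)$ is continuous on $[0,T)$ for every $x_0$.
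\end{enumerate}
\end{theorem}

\emph{Proof.} We prove (b) first and then deduce (a).

``Sufficiency of (C)''. Let $\bar P$ be the regular solution with $\bar P(T)=H+P_1(T)$, and let $u$ be a minimizer provided by (C). By Lemma \ref{suf}, $u$ minimizes $J$. By \eqref{sq},
\begin{equation}
V(t_0,x_0)=J(t_0,x_0;u)=\bar J(t_0,x_0;u)=x_0'\bar P(t_0)x_0,\label{val}
\end{equation}
which is continuous in $t_0$.

``Necessity of (C)''. Suppose that Problem \ref{p1} is solvable and that $V$, hence $\Pi$, is continuous in time on $[0,T)$. If $\Pi$ solves \eqref{ric} on $[0,\tau)$ with $\tau<T$, then it does so on $[0,\tau]$ by continuity, and beyond $\tau$ by Lemma \ref{loc}. Hence $\Pi$ is a regular solution on all of $[0,T)$.

Let $x$ be the uncontrolled trajectory on $[0,T]$ with $x(t)=\xi$. Using the zero controller before time $t$, or after it, gives respectively the two bounds
\[
x'(0)\Pi(0)x(0)-\int_0^tx'Qx\,dr\ \le\ \xi'\Pi(t)\xi\ \le\ J(t,\xi;0).
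\]
So $\Pi$ is bounded, and by \eqref{ric} so is $\dot\Pi$. Thus $\Pi(T-)$ exists, and with this terminal value $\Pi$ is a regular solution on $[0,T]$. Put
\[
P_1(T)=\Pi(T-)-H.
\]
Then $\bar J$ is regular, and regularity at $T$ says that $B_0'(T)[H+P_1(T)]=0$.

Now let $u$ be any minimizer of $J$. Letting $t\uparrow T$ in $p(t)=\Pi(t)x(t)$ gives $Hx(T)=\Pi(T-)x(T)$, that is, $P_1(T)x(T)=0$. Consequently $\bar J(t_0,x_0;u)=J(t_0,x_0;u)=x_0'\Pi(t_0)x_0$, which is the minimum of $\bar J$ by \eqref{sq}. This proves (C), and hence (b).

``Analytic coefficients''. For (a), it remains to show that solvability makes $\Pi$ continuous. Lemma \ref{loc} covers time $0$. For $0<s<T$, let $K$ be the solution of \eqref{ric} on an open interval around $s$ with $K(s)=\Pi(s)$. It is symmetric and analytic. By Lemma \ref{loc} and uniqueness, $K=\Pi$ just to the right of $s$. The analytic function $NB'K$ vanishes there, so $K$ is regular on both sides of $s$. For $t<s$ close to $s$, minimizing first over $[s,T]$ and then using \eqref{sq} gives
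\begin{equation}
V(t,\xi)=\inf_u\Big\{\int_t^s(x'Qx+u'Ru)\,dr+x'(s)K(s)x(s)\Big\}=\xi'K(t)\xi.\label{left}
\end{equation}
Hence $\Pi=K$ near $s$, and $\Pi$ is continuous at $s$. \hfill$\blacksquare$

\begin{remark}
In (C), one matrix $P_1(T)$ serves all initial pairs. Part (a) also holds if $P_1(T)$ may depend on $(t_0,x_0)$ and regularity is required only on $[t_0,T]$, because Lemma \ref{suf} treats each pair separately and does not use regularity.
\end{remark}

The proof also identifies all optimal controllers; compare \cite[Corollary 1]{ZX21}.

\begin{corollary}
Under Assumption \ref{as} and (C), let $\bar P$ solve \eqref{ric} with $\bar P(T)=H+P_1(T)$. Then $P_1(T)$ is unique and the optimal cost is $x_0'\bar P(t_0)x_0$. A controller is optimal if and only if
\[
u=-R^\dag B'\bar Px+Nz\quad\text{for some }z\in L^2,\qquad\text{and}\qquad P_1(T)x(T)=0.
\]
\end{corollary}

\emph{Proof.} By \eqref{val}, $\bar P=\Pi$ on $[0,T)$, so $P_1(T)=\Pi(T-)-H$. By Lemma \ref{suf} and the necessity argument, the minimizers of $J$ are exactly the minimizers of $\bar J$ with $P_1(T)x(T)=0$. By \eqref{sq}, $u$ minimizes $\bar J$ exactly when $u+R^\dag B'\bar Px\in\ker R$ a.e. \hfill$\blacksquare$

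\medskip
Less analyticity suffices in part (a).

\begin{corollary}\label{ref}
Under Assumption \ref{as}, solvability of Problem \ref{p1} is equivalent to (C) whenever $A$ and $BN$ are analytic on $(0,T)$. This includes constant $A$, $B$ and $\ker R$ with merely continuous $Q(t)$ and $R(t)$.
\end{corollary}

\emph{Proof.} See the Appendix. \hfill$\blacksquare$

\subsection{Why is continuity of the optimal cost needed?}\label{sec:ex}

Let $T=3$. Choose nonnegative $C^\infty$ functions $b$ and $q$ on $[0,3]$ such that $b$ vanishes exactly on $[1,2]$ and $q$ is positive exactly on $(1,2)$. Consider
\[
\dot x=u_1,\qquad J=\int_{t_0}^3\big[qx^2+(u_1+bu_2)^2\big]dt,
\]
that is,
\[
A=0,\qquad B=\begin{bmatrix}1&0\end{bmatrix},\qquad Q=q,\qquad R=\begin{bmatrix}1&b\\b&b^2\end{bmatrix},\qquad H=0.
\]
The system matrices are constant, $R$ has rank one, and Assumption \ref{as} holds. On $[1,2]$, equation \eqref{ric} reads $\dot k=k^2-q$. Its solution with $k(2)=0$ satisfies
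\[
k(t)=\int_t^2q(r)\exp\Big(-\int_t^rk(\sigma)\,d\sigma\Big)dr.
\]
Thus $0\le k\le\int_1^2q$, the solution exists on $[1,2]$, and $k(1)>0$.

\emph{Problem \ref{p1} is solvable.} If $t_0<1$, take $u_2=x_0/\int_{t_0}^1b$ and $u_1=-bu_2$ on $[t_0,1]$, and $u=0$ afterwards. Then $x=0$ from time $1$ on, and the cost is zero. If $t_0\ge1$, extend $k$ by zero to $[2,3]$. This is a regular solution on $[1,3]$ with terminal value $H$, so \eqref{sq} provides an optimal controller.

\emph{No terminal weight makes the cost regular.} Suppose that $K$ is a regular solution on $[0,3]$. Then $B'K=(K,0)'$ is a multiple of $(1,b)'$, so $K=0$ wherever $b>0$. By continuity, $K(1)=K(2)=0$. But $K(2)=0$ forces $K=k$ on $[1,2]$, and $k(1)>0$. This is a contradiction.

So the necessity half of \cite[Theorem 1]{ZX21} fails for general smooth weights. It fails at $t_0=0$ even if $P_1(T)$ may depend on the initial pair. The reason is that $\Pi$ jumps from $0$ to $k(1)$ at time $1$, and a change of the terminal weight cannot account for a jump before $T$.

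\section{The stochastic problem with irregular cost}

Let $w$ be a standard one-dimensional Brownian motion, and consider
\begin{align*}
dx&=(Ax+Bu)\,dt+(\bar Ax+\bar Bu)\,dw,\qquad x(t_0)=x_0,\\
J(t_0,x_0;u)&=E\int_{t_0}^T(x'Qx+u'Ru)\,dt+E\big[x'(T)Hx(T)\big].
\end{align*}
The coefficients are bounded measurable functions of time. The weights $Q,R,H$ are symmetric and may be indefinite. Controllers are adapted to $w$ and satisfy $E\int_{t_0}^Tu'u\,dt<\infty$.

\begin{problem}\label{p2}
For every pair $(t_0,x_0)$, find an admissible controller that minimizes this cost.
\end{problem}

\begin{theorem}\label{sto}
Suppose that $J(t_0,0;u)\ge0$ for all $t_0$ and $u$. Suppose also that there is a symmetric matrix $P_1(T)$ such that, for every $(t_0,x_0)$, some minimizer of
\[
\bar J(t_0,x_0;u)=J(t_0,x_0;u)+E\big[x'(T)P_1(T)x(T)\big]
\]
achieves $P_1(T)x(T)=0$ almost surely. Then these minimizers solve Problem \ref{p2}.
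\end{theorem}

\emph{Proof.} Let $u$ be such a minimizer, $v$ any admissible controller, and $y$ the state of $v$ with $y(t_0)=0$. The state equation is linear, so
\[
\bar J(t_0,x_0;u+\lambda v)=J(t_0,x_0;u+\lambda v)+\lambda^2E\big[y'(T)P_1(T)y(T)\big].
\]
As in Lemma \ref{suf}, the common linear term in $\lambda$ vanishes. Hence $J(t_0,x_0;u+v)-J(t_0,x_0;u)=J(t_0,0;v)\ge0$. \hfill$\blacksquare$

\begin{remark}
Theorem \ref{sto} contains \cite[Theorem 2]{ZX21}. Convexity is Assumption 1 of that paper. Neither the regularity of $\bar J$ nor the three matrix identities of its Assumption 2 are needed. The changed cost displayed there counts $H$ twice; we read it as having terminal weight $H+P_1(T)$, which is the weight used in its Lemma 4 and in its proof.
\end{remark}

\section{Conclusions}

The matrix $P_1(T)$ in the criterion of Zhang and Xu is $\Pi(T-)-H$, and the constraint $P_1(T)x(T)=0$ says that the costate is continuous at $T$. Under Assumption \ref{as}, the criterion characterizes solvability for constant and for analytic coefficients. For continuous coefficients it characterizes solvability with a continuous optimal cost, which is a strictly stronger property. Its sufficiency half needs only convexity, in both the deterministic and the stochastic setting.

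\appendix[Proof of Corollary \ref{ref}]

By Theorem \ref{main}(b), it suffices to show that solvability makes $\Pi$ continuous. Fix $0<s<T$, and let $K$ be the local solution of \eqref{ric} with $K(s)=\Pi(s)$. Once $K$ is known to be regular near $s$, \eqref{left} finishes the proof as before. We adapt the kernel-invariance argument of \cite[Proposition 4]{FN}, using the matrices of \cite{SM}:
\[
G_0=BN,\qquad G_{j+1}=AG_j-\dot G_j.
\]

By Lemma \ref{loc}, $\Pi G_0=0$ on $(0,T)$. Suppose that $\Pi G_j=0$ there. Taking right derivatives and using \eqref{ric} gives $QG_j+\Pi G_{j+1}=0$. Multiplying on the left by $G_j'$ gives $G_j'QG_j=0$. Since $Q\ge0$, it follows that $QG_j=0$ and $\Pi G_{j+1}=0$. By induction, $\Pi G_j=QG_j=0$ for all $j$.

Let $\Phi$ be the transition matrix of $A$, and put $W(t,r)=\Phi(t,r)G_0(r)$. This function is analytic in $r$, and its $j$th derivative at $r=t$ is $(-1)^jG_j(t)$. Therefore
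\[
\Pi(t)W(t,r)=Q(t)W(t,r)=0\qquad\text{for all }t,r\in(0,T).
\]
For fixed $r$ near $s$, the function $Z(t)=K(t)W(t,r)$ then satisfies
\[
\dot Z=(KBR^\dag B'-A')Z,\qquad Z(s)=0.
\]
Hence $Z\equiv0$. Setting $t=r$ gives $K(r)B(r)N(r)=0$, so $K$ is regular near $s$. \hfill$\blacksquare$

\end{document}
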